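# Integrability of Stochastic Gradient Flow and its Exact Path Integral for Weak Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veiga, Remizova and Macris write the stochastic gradient flow of a regression model as a path integral and evaluate it for small learning rate. We ask whether it can be evaluated exactly. The answer depends on a rank-one term of the noise covariance that is usually discarded. Without this term, we prove that the Euler–Lagrange equations of underparametrized least squares are not integrable. With it, they are completely integrable. We then show that a flow with this integrable action is a Gaudin model, and compute its transition probability by Bethe ansatz, at every time, in every dimension and for every stable learning rate. For weak features this flow stays within $O(d^{-1/2})$ of the usual one, uniformly in time. We deduce the law of its test risk, its relaxation rate, and its almost sure rate of convergence to the interpolator.

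## 1 Introduction

Stochastic gradient flow (SGF) models stochastic gradient descent (SGD) by a diffusion with state-dependent noise. Even for least squares, the noise variance is proportional to the current loss, and this couples all eigendirections of the Hessian. Low-order moments are computable, but the law of the process has been available only in special cases and limits.

Veiga, Remizova and Macris [1] represent this law by a path integral. Since its Euler–Lagrange equations are complicated, they expand around the one evident solution, the gradient flow (GF). For their weak features model, however, the action is completely explicit. It is natural to ask whether it defines an integrable system, and whether the path integral can be computed without approximation.

Our **main contributions** are the following.

**C1** We decide integrability in a family of noise covariances that contains the usual ones (Theorem 1). The action used in [1] is not integrable, and neither is that of streaming SGD on Gaussian data. The action becomes integrable when one restores the centering term dropped in [1, Appendix C.2].

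**C2** We solve a diffusion with the integrable action, which we call the *centered flow*. We find all its eigenvalues and eigenfunctions, its transition probability and its spectral gap (Theorem 3). It has exactly the same expected training loss as the SGF of [1], and is pathwise close to it (Proposition 2).

**C3** We apply the solution on both sides of the interpolation threshold (Theorems 4 and 5). Below it, the equilibrium is exactly Gaussian. Above it, the direction of the error equilibrates to the Gibbs measure of a spherical spin glass, and this gives the almost sure convergence rate.

**Relation to previous work –** The SGF of [1] for least squares is also called homogenized SGD [3, 4]. Its high-dimensional risk curves follow from Volterra equations [2, 3] or dynamical mean-field theory [5]. Explicit stationary laws are known for low-dimensional or isotropic models [4, 6, 7]. For a general Hessian, [8, 9] prove heavy tails and give bounds on the stationary law. We know of no earlier exact transition law for an SGF with loss-dependent noise and a general Hessian, and of no result on the integrability of its action.

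Our tools are classical. The commuting operators and the Bethe ansatz come from Gaudin [10] and Richardson [11]. The first integrals are of Uhlenbeck–Moser type [12], and the counting of roots is Stieltjes' electrostatic argument [13]. Noise made of random rotations appears in the Brownian momentum process [14]. Bentsen et al. [15] use Gaudin integrability for spins with rank-one couplings, and find classical chaos numerically away from two special anisotropies. Our negative result rests on Morales–Ramis theory [16]. The identification of SGF with such a system, and its consequences, are new.

**Outline –** Section 2 introduces the noise models. Section 3 gives the general results and Section 4 applies them to weak features. The proofs are in the appendices.

## 2 Stochastic modeling of SGD

Let $X\in\mathbb R^{n\times p}$ have rows $x^k$, and let $L(\hat\beta)=\frac1{2n}\|y-X\hat\beta\|^2$. The data are fixed until Section 4. We assume that the Hessian $H=X^\top X/n$ has rank $r\ge2$ and distinct positive eigenvalues $\lambda_1>\dots>\lambda_r$. We write $e_i=1/\lambda_i$.

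Let $\hat\beta^\infty$ be the limit of GF from the given initialization, and put $w=\hat\beta-\hat\beta^\infty$. All the dynamics below keep $w$ in the range of $H$, which we identify with $\mathbb R^r$ through an eigenbasis. With $s^2=2\min L$,
$$2L=s^2+w^\top Hw,\qquad \nabla L=Hw .$$

Let $\delta_k=y^k-\hat\beta^\top x^k$. If SGD draws sample $k$ with probability $q_k$ and uses the unbiased gradient $-\delta_kx^k/(nq_k)$, its noise covariance is
$$\frac1{n^2}\sum_k\frac{\delta_k^2}{q_k}\,x^kx^{k\top}-\nabla L\nabla L^\top. \tag{1}$$
For uniform sampling, [1] replaces $\delta_k^2$ by its average $2L$ and discards the last term. We keep track of that term with a parameter $c\ge-1$, and consider the Itô equation
$$dw=-Hw\,dt+\sqrt{\gamma\,\Sigma_c(w)}\,dW,\qquad \Sigma_c=2L\,H+c\,\nabla L\nabla L^\top . \tag{2}$$
Here $\gamma$ is the learning rate. Three values of $c$ arise naturally.

- The value $c=0$ gives the SGF of [1].
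- The value $c=1$ gives the exact covariance of streaming SGD with inputs $\mathcal N(0,H)$ and independent label noise of variance $s^2$.
- The value $c=-1$ makes the same replacement as [1] but keeps the centering term. It is also exact, for any data, when examples are sampled in proportion to their loss. Indeed, if no residual vanishes, $q_k=\delta_k^2/(2nL)$ turns (1) into $\Sigma_{-1}$.

## 3 Path integral formulation and exact solution

### 3.1 Euler–Lagrange equations

For $s>0$, Cauchy–Schwarz gives $\Sigma_c\succeq s^2H$. The path integral of [1] then has weight $e^{-\mathcal S_c/\gamma}$, with
$$\mathcal S_c=\frac12\int(\dot w+Hw)^\top\Sigma_c(w)^{-1}(\dot w+Hw)\,dt .$$
Its Euler–Lagrange equations are Hamilton's equations for
$$h_c(w,\xi)=-w^\top H\xi+\tfrac12(s^2+w^\top Hw)\,\xi^\top H\xi+\tfrac c2(w^\top H\xi)^2 .$$
We call $h_c$ *integrable* if it has $r$ functionally independent first integrals that are meromorphic on $\mathbb C^{2r}$ and in involution.

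**Theorem 1.** *Let $s>0$.*

*(a) The Hamiltonian $h_{-1}$ is integrable. It equals $\frac12\sum_i\lambda_iI_i$, where the functions*
$$I_i=s^2\xi_i^2-2w_i\xi_i+\sum_{j\ne i}\frac{(w_i\xi_j-w_j\xi_i)^2}{e_j-e_i}$$
*are independent and in involution.*

*(b) The Hamiltonians $h_0$ and $h_1$ are not integrable. If $r\ge3$, no $h_c$ with $-1<c\le3$ is integrable.*

Thus for $c=-1$ the optimal paths can be found by quadratures. Dropping the centering term, which simplifies the covariance, destroys this property.

### 3.2 The centered flow

The leading-order action fixes the drift only up to terms of order $\gamma$. We use this freedom to define the centered flow
$$dw=-\Big(H-\frac\gamma2H^2\Big)w\,dt+\sqrt{\gamma\,\Sigma_{-1}(w)}\,dW . \tag{3}$$
Its generator $\mathcal G$ satisfies
$$\mathcal Gw_i^2=-2\lambda_iw_i^2+2\gamma\lambda_iL. \tag{4}$$
The right side is exactly $1/\gamma$ times the mean one-step change of $w_i^2$ under discrete loss-proportional SGD. This singles out the drift in (3). Set
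$$b=1-\frac\gamma2\operatorname{Tr}H,\qquad B=\frac b\gamma,\qquad v=\frac{\gamma s^2}{2b}\quad(b>0).$$
Summing (4) shows that $\mathbb E|w|^2$ cannot decrease when $b\le0$, so the stable range is $b>0$.

**Proposition 2.** *Let $w$ solve (3), and let $\tilde w$ solve (2) with $c=0$, both from $w_0$. Then $\mathbb Ew_i(t)^2=\mathbb E\tilde w_i(t)^2$ for all $i$ and $t$. If $b>0$, the two processes can be coupled so that*
$$\sup_{t\ge0}\mathbb E|\tilde w(t)-w(t)|^2\le\frac{6\gamma\lambda_1}{b^2}\Big(\frac{|w_0|^2}2+\frac{v\operatorname{Tr}H}{\lambda_r}\Big). \tag{5}$$

### 3.3 Transition probability

For a spectral parameter $z$, define
$$A_z=(H^{-1}-z)^{-1},\qquad P_z(w)=s^2+w^\top A_zw,\qquad \phi(z)=2B+\operatorname{Tr}A_z .$$
Note that $P_0=2L$ and $\phi(0)=2/\gamma$. Put $e_{r+1}=\infty$. For $b>0$, the function $\phi$ increases between its poles and has one zero $z_i$ in each interval $(e_i,e_{i+1})$.

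For $k\in\mathbb N_0^r$, write $k_i=2m_i+\epsilon_i$ with $\epsilon_i\in\{0,1\}$, and let $J=\sum_im_i$. The *Bethe equations* are
$$2B+\sum_{i=1}^r\frac{1+2\epsilon_i}{e_i-u_l}+\sum_{l'\ne l}\frac4{u_{l'}-u_l}=0,\qquad l=1,\dots,J. \tag{6}$$

**Theorem 3.** *Let $b>0$ and $s\ge0$.*

*(a) For every $k$, the system (6) has exactly one solution $u_1<\dots<u_J$ with $m_i$ roots in each $(e_i,e_{i+1})$. Set*
$$\Psi_k(w)=\prod_iw_i^{\epsilon_i}\prod_lP_{u_l}(w),\qquad \omega_k(z)=\sum_i\frac{\epsilon_i}{e_i-z}+\sum_l\frac2{u_l-z},$$
$$E_k=\omega_k(0)+\frac\gamma2\,\omega_k(0)^2-\gamma\,\omega_k'(0).$$
*The $\Psi_k$ form a basis of the polynomials, and $\mathbb E\Psi_k(w(t))=e^{-E_kt}\Psi_k(w_0)$.*

*(b) If $s>0$, the flow is reversible for $\pi=\mathcal N(0,vI_r)$, and the $\Psi_k$ are orthogonal in $L^2(\pi)$. For every $t>0$ its transition density is the absolutely convergent series*
$$\mathbb P_\gamma(w,t\mid w_0,0)=\pi(w)\sum_{k}e^{-E_kt}\,\frac{\Psi_k(w_0)\Psi_k(w)}{\int\Psi_k^2\,d\pi}. \tag{7}$$

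*(c) The spectral gap is*
$$\min_{k\ne0}E_k=\min\Big\{\lambda_r-\frac\gamma2\lambda_r^2,\ \frac2{z_r}\Big\}.$$

Formula (7) is the exact value of the path integral of (3). The roots $u_l$ are the unique minimizer of an explicit convex function, and the normalizations are Gaussian moments.

The equilibrium is Gaussian although the noise is multiplicative. By contrast, the flow with $c=0$ is heavy-tailed [8, 9]. The Laplace approximation of [1] gives the stationary variance $\gamma s^2/2$, which the exact solution corrects by the factor $1/b$.

### 3.4 Pinning

When $s=0$ the data can be interpolated, and [1, Section 3.2] expects the flow to become pinned at a minimizer. For the centered flow this can be described exactly.

**Theorem 4.** *Let $s=0$, $w_0\ne0$ and $\gamma>0$. The direction $\theta=w/|w|$ is an ergodic reversible diffusion on the unit sphere, with invariant law*
$$\nu(d\theta)\propto\exp\big(B\,\theta^\top H^{-1}\theta\big)\,d\theta .$$
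*Almost surely,*
$$\lim_{t\to\infty}\frac1t\log|w(t)|=-b\int\theta^\top H\theta\;\nu(d\theta). \tag{8}$$
*Pinning at $\hat\beta^\infty$ occurs if and only if $\gamma\operatorname{Tr}H<2$. In that case $\int_0^\infty L\,dt=|w_0|^2/(4b)$ almost surely.*

The law $\nu$ is a Bingham distribution. It is the Gibbs measure of a spherical spin glass [17] with couplings $H^{-1}$ and inverse temperature $B$.

## 4 Application to a weak features model

### 4.1 Setting

As in [1], let $x\sim\mathcal N(0,I_d)$ and $y=\beta^\top x+\mu\varepsilon$, with $\varepsilon$ standard Gaussian and $\mu>0$. Regression uses a random subset $\mathcal A$ of $p$ coordinates. The vector $\beta$ and the initialization are independent and uniform on the unit sphere. The positive eigenvalues of $H$ are almost surely distinct, and $s>0$ exactly when $p<n$.

### 4.2 Test risk at finite size

Let $\mathcal E_\infty$ be the test risk of $\hat\beta^\infty$. Given the data, the test risk at time $t$ is
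$$\mathcal E(t)=\mathcal E_\infty+(\hat\beta^\infty-\beta_{\mathcal A})^\top w(t)+\tfrac12|w(t)|^2 .$$
Assume $b>0$. By Theorem 3, every moment of $\mathcal E(t)$ is a finite combination of the exponentials $e^{-E_kt}$. For $p<n$, its limiting law is a shifted and scaled noncentral chi-square, with mean $\mathcal E_\infty+pv/2$.

For the mean at finite time, use the partial fraction expansion
$$\frac{P_z}{\phi(z)}=v+\sum_j\frac{P_{z_j}}{\phi'(z_j)(z-z_j)} .$$
Its coefficient of $1/z$ at infinity gives $|w|^2=rv-2B\sum_jP_{z_j}/\phi'(z_j)$. Each $P_{z_j}$ is an eigenfunction with $E_k=2/z_j$, so
$$\mathbb E\,\mathcal E(t)=\mathcal E_\infty+(\hat\beta^\infty-\beta_{\mathcal A})^\top e^{-t(H-\frac\gamma2H^2)}w_0+\frac{rv}2-B\sum_j\frac{P_{z_j}(w_0)}{\phi'(z_j)}\,e^{-2t/z_j}.$$
By Proposition 2, the same formula is exact for the SGF of [1] once the matrix exponential is replaced by $e^{-tH}$.

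### 4.3 Asymptotics and discussion

Let $p/n\to\alpha\in(0,\infty)\setminus\{1\}$, $d/n\to\psi$ and $\gamma=\gamma'/d$. Assume $g:=\gamma'\alpha/\psi\in(0,2)$. With $\alpha_\pm=(1\pm\sqrt\alpha)^2$, let
$$\rho_\alpha(d\sigma)=\frac{\sqrt{(\alpha_+-\sigma)(\sigma-\alpha_-)}}{2\pi\alpha\sigma}\,d\sigma\quad\text{on }[\alpha_-,\alpha_+],$$
$$g_*=\frac{2\sqrt\alpha}{1+\alpha-\sqrt\alpha},\qquad
\lambda_*=\begin{cases}\alpha_-,&g\le g_*,\\[2pt] \frac{2-g}4\Big(1+\alpha+\sqrt{(1+\alpha)^2-8\alpha/g}\Big),&g>g_*.\end{cases}$$

**Theorem 5.** *The following limits hold in probability.*

*(a) The right side of (5) is $O(1/d)$.*

*(b) If $\alpha<1$, the spectral gap tends to $\min\{\alpha_-,2\lambda_*\}$, and the stationary excess risk satisfies*
$$\frac{pv}2\to\frac{g\,(1-\alpha)}{2(2-g)}\Big(1-\frac\alpha\psi+\mu^2\Big).$$

*(c) If $\alpha>1$, the exponent (8) tends to $-\lambda_*$. For $\theta\sim\nu$ and every Lipschitz $f$,*
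$$\theta^\top f(H)\theta\to\frac g{2-g}\int f(\sigma)\frac{\lambda_*\sigma}{\sigma-\lambda_*}\rho_\alpha(d\sigma)+Qf(\alpha_-),\qquad Q=\Big(1-\frac g{2-g}\frac{\alpha_-}{\sqrt\alpha}\Big)_+ .$$

To first order in $\gamma'$, the excess risk in (b) is the cubic polynomial of [1, Section 4.3]. Its factor $1/(2-g)$ agrees with the Volterra theory [2].

The constants $g_*$ and $\lambda_*$ were found in [2] for the mean loss of discrete SGD, where the change at $g_*$ was compared to a freezing transition. For the centered flow, (c) makes this comparison literal and supplies the order parameter. Below $g_*$, a fraction $Q>0$ of the squared error condenses at the spectral edge. Above $g_*$, the condensate disappears.

The relaxation of the whole law changes at a different point. By (b), the gap stays at $\alpha_-$ beyond $g_*$, until $\lambda_*$ has fallen to $\alpha_-/2$.

## 5 Conclusion

The action of SGF for least squares is one rank-one term away from a completely integrable system. Restoring that term gives a diffusion that can be solved for an arbitrary simple Hessian spectrum.

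The exact law is that of the centered flow, including its drift correction. Its link to the SGF of [1] is Proposition 2, and we make no claim about the law of discrete SGD. Two questions remain open: whether the usual action is also non-integrable when $s=0$ and $r\ge3$, and whether some discrete-time algorithm shares the integrable structure.

---

# Appendices

## A Euler–Lagrange equations: proof of Theorem 1

### A.1 The integrable case

Put $N_z=\xi^\top A_z\xi$, $K_z=1+w^\top A_z\xi$ and $\tau_z=P_zN_z-K_z^2$. The resolvent identity $A_z-A_u=(z-u)A_zA_u$ gives
$$\{P_z,N_u\}=4\frac{K_z-K_u}{z-u},\qquad\{P_z,K_u\}=2\frac{P_z-P_u}{z-u},\qquad\{N_z,K_u\}=-2\frac{N_z-N_u}{z-u}.$$
Brackets between functions with the same letter vanish. Write $F=4(N_zP_u-P_zN_u)/(z-u)$. By the Leibniz rule,
$$\{P_zN_z,P_uN_u\}=F(K_z-K_u),\qquad\{P_zN_z,K_u^2\}=-FK_u,\qquad\{K_z^2,P_uN_u\}=FK_z .$$
Hence $\{\tau_z,\tau_u\}=0$.

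With $a_i=(e_i-z)^{-1}$, we have $a_ia_j=(a_i-a_j)/(e_j-e_i)$. Lagrange's identity then gives
$$\tau_z+1=\sum_ia_i(s^2\xi_i^2-2w_i\xi_i)+\sum_{i<j}a_ia_j(w_i\xi_j-w_j\xi_i)^2=\sum_ia_iI_i .$$
Taking residues shows $\{I_i,I_j\}=0$. Setting $z=0$ gives $2h_{-1}=\sum_i\lambda_iI_i$. Finally, $\partial I_i/\partial\xi_j=-2w_i\delta_{ij}$ at $\xi=0$, which proves independence.

### A.2 The non-integrable cases

We use the Morales–Ramis theorem [16]. Let a holomorphic Hamiltonian system with $r$ degrees of freedom have $r$ meromorphic first integrals, in involution and functionally independent in a neighborhood of a non-constant complex solution. Then the differential Galois group of the variational equation along that solution has abelian identity component.

The Galois group is an algebraic group containing the monodromy group. The Zariski closure of the monodromy group therefore has abelian identity component too. We show that this fails.

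**A particular solution.** Let $-1<c\le3$ and $\kappa=1+c$. With $P=s^2+w^\top Hw$, $N=\xi^\top H\xi$ and $K=w^\top H\xi$, Hamilton's equations are
$$\dot w=H[(cK-1)w+P\xi],\qquad\dot\xi=H[(1-cK)\xi-Nw].$$
Choose $i,j$ with $\rho=\lambda_j/\lambda_i>1$. There is a zero-energy solution supported on coordinate $i$:
$$w_i=e^{\lambda_it},\qquad\xi_i=\frac{2w_i}{s^2(1+x)},\qquad x=\frac{\kappa\lambda_iw_i^2}{s^2}.$$
Along it, $\dot x=2\lambda_ix$ and
$$P=s^2\Big(1+\frac x\kappa\Big),\qquad K=\frac{2x}{\kappa(1+x)},\qquad N=\frac{4x}{\kappa s^2(1+x)^2}.$$

**Its variational equation.** This equation splits into one $2\times2$ block per coordinate. In the variable $Y=(\delta w_j,\ s^2(1+x)\delta\xi_j)^\top$, block $j$ reads
$$\frac{dY}{dx}=\Big(\frac{R_0}x+\frac{R_1}{1+x}\Big)Y,\qquad
R_0=\frac\rho2\begin{pmatrix}-1&1\\0&1\end{pmatrix},\qquad
R_1=\begin{pmatrix}\rho c/\kappa&-\rho c/(2\kappa)\\-2\rho/\kappa&1-\rho c/\kappa\end{pmatrix}.$$
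The solution curve is an unramified double cover of $\mathbb C\setminus\{0,-1\}$. Passing to a subgroup of finite index does not change the identity component of the Zariski closure. We may therefore work with the monodromy group in $x$.

The eigenvalues of $R_0$, $R_1$ and $R_0+R_1$ are $\pm\rho/2$, $(1\pm\Delta_1)/2$ and $(1\pm\Delta_\infty)/2$, where
$$\Delta_1^2=1+\frac{4c\rho(\rho-1)}\kappa,\qquad\Delta_\infty^2=(\rho-1)\Big(\frac{\rho(c-3)}\kappa-1\Big).$$
In particular,
$$\Delta_\infty^2<0,\qquad\Delta_1^2-\Delta_\infty^2=\rho(3\rho-2)>0. \tag{9}$$
Let $M_0,M_1$ be the monodromies around $0$ and $-1$, chosen so that $M_0M_1$ is the monodromy of a large circle. These three matrices have eigenvalues $e^{\pm\mathrm i\pi\rho}$, $-e^{\pm\mathrm i\pi\Delta_1}$ and $-e^{\pm\mathrm i\pi\Delta_\infty}$ respectively. By (9), the eigenvalues of $M_0M_1$ have different moduli.

**The contradiction.** Suppose the Zariski closure $G$ of $\langle M_0,M_1\rangle$ has abelian identity component $G^0$. Some positive power of $M_0M_1$ lies in $G^0$, and it has distinct eigenvalues. So $G^0$ is diagonal in the eigenbasis of $M_0M_1$. Since $G^0$ is normal, every element of $G$ permutes the two eigenlines. Thus $M_0$ and $M_1$ are either both diagonal or both antidiagonal.

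Suppose they are diagonal. The eigenvalues of $M_0$ have modulus one, so $|\operatorname{Im}\Delta_1|=|\Delta_\infty|>0$. Since $\Delta_1^2$ is real, this forces $\Delta_1^2=\Delta_\infty^2$, contradicting (9).

Suppose they are antidiagonal. Their traces vanish, so $\rho$ and $\Delta_1$ both lie in $\frac12+\mathbb Z$. This is impossible for $c=0$, where $\Delta_1^2=1$. It is impossible for $c=1$, where $4\Delta_1^2=4+2(2\rho)(2\rho-2)$ would be even.

If $r\ge3$, the ratios $\lambda_1/\lambda_2$, $\lambda_2/\lambda_3$ and their product cannot all lie in $\frac12+\mathbb Z$. We can then choose $i,j$ so that the antidiagonal case is excluded for every $c$. ∎

## B Comparison of the flows: proof of Proposition 2

Identity (4) also holds for the generator of $\tilde w$. Both families of second moments therefore solve
$$\dot C_i=-2\lambda_iC_i+\gamma\lambda_i\Big(s^2+\sum_j\lambda_jC_j\Big),$$
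which proves the first claim.

Let $b>0$. The constant $C_i=v$ is a solution, and the system preserves order because its off-diagonal coefficients are positive. Hence $C_i\le v+C_i^0$, where $C^0$ solves the system with $s=0$ and the same initial value. Summing the equations for $C^0$ gives $\int_0^\infty\sum_i\lambda_iC_i^0\,dt\le|w_0|^2/(2b)$.

Put $\zeta=H^{1/2}w$, $P=P_0(w)$ and $\tilde P=P_0(\tilde w)$. Drive both equations by the same Brownian motion, using the Lipschitz square roots
$$\sqrt{\tilde P}\,H^{1/2}\qquad\text{and}\qquad H^{1/2}\Big(\sqrt P\,I-\frac{\zeta\zeta^\top}{\sqrt P+s}\Big)$$
of $\Sigma_0(\tilde w)$ and $\Sigma_{-1}(w)$. The second is taken to be zero when $P=0$.

Let $D=\tilde w-w$ and $\eta=|H^{1/2}D|$. We have $|\sqrt{\tilde P}-\sqrt P|\le\eta$ and $|\zeta|\le\sqrt P+s$. By Itô's formula, the drift of $|D|^2$ is at most
$$-2\eta^2+\gamma\lambda_1\eta|\zeta|+\gamma\big(\eta^2\operatorname{Tr}H+2\lambda_1\eta|\zeta|+\lambda_1|\zeta|^2\big)\le-b\eta^2+\Big(\gamma\lambda_1+\frac{9\gamma^2\lambda_1^2}{4b}\Big)|\zeta|^2 .$$
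Since $\gamma\lambda_1<2$ and $b\le1$, this is at most $-b\lambda_r|D|^2+6\gamma\lambda_1|\zeta|^2/b$. Finally, $\mathbb E|\zeta|^2\le v\operatorname{Tr}H+\sum_i\lambda_iC_i^0$, and Gronwall's inequality gives (5). ∎

## C Bethe ansatz: proof of Theorem 3

### C.1 A family of operators

Let $R_{ij}=w_i\partial_j-w_j\partial_i$ and $a_i=(e_i-z)^{-1}$. Define
$$\mathcal T_z=\sum_ia_i\big(s^2\partial_i^2-2Bw_i\partial_i\big)+\sum_{i<j}a_ia_jR_{ij}^2. \tag{10}$$
Expanding the squares gives
$$\mathcal T_z=\operatorname{Tr}\big[(P_zA_z-A_zww^\top A_z)\nabla^2\big]+(A_z^2-\phi(z)A_z)w\cdot\nabla .$$
Thus $\mathcal G=\frac\gamma2\mathcal T_0$ for every $\gamma>0$. In particular, the centered flow has the law of the linear Stratonovich equation
$$dw=-bHw\,dt+\sqrt\gamma\,sH^{1/2}dW+\sqrt\gamma\sum_{i<j}\sqrt{\lambda_i\lambda_j}\,(R_{ij}w)\circ dW_{ij}, \tag{11}$$
with independent Brownian motions. All moments of $w(t)$ are finite. If $s=0$, the noise acts by rotations, so
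$$\frac d{dt}|w|^2=-2b\,w^\top Hw. \tag{12}$$

### C.2 Eigenfunctions

The equations (6) describe the critical points of
$$\mathcal W(u)=2B\sum_lu_l-\sum_{l,i}(1+2\epsilon_i)\log|u_l-e_i|-4\sum_{l<l'}\log|u_l-u_{l'}|.$$
The ordered configurations with $m_i$ points in $(e_i,e_{i+1})$ form an open convex set, on which $\mathcal W$ is strictly convex. It tends to $+\infty$ at the boundary, and also at infinity because $B>0$. So it has exactly one critical point there.

Write $\Gamma(f,\tilde f)=\nabla f^\top(P_zA_z-A_zww^\top A_z)\nabla\tilde f$, so that
$$\mathcal T_z(f\tilde f)=f\,\mathcal T_z\tilde f+\tilde f\,\mathcal T_zf+2\Gamma(f,\tilde f).$$
We have $\nabla P_u=2A_uw$. The resolvent identity gives
$$w^\top A_zA_uw=\frac{P_u-P_z}{u-z},\qquad\operatorname{Tr}A_zA_u=\frac{\phi(u)-\phi(z)}{u-z}.$$
It also shows that $w^\top A_zA_uA_{u'}w$ is the second divided difference of $P$ at $z,u,u'$. For $i\ne j$ and $u\ne u'$, it follows that
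$$\frac{\mathcal T_zw_i}{w_i}=a_i^2-\phi(z)a_i,\qquad\frac{\Gamma(w_i,w_j)}{w_iw_j}=-a_ia_j,$$
$$\frac{\mathcal T_zP_u}{P_u}=\frac2{u-z}\Big(\phi(u)\frac{P_z}{P_u}-\phi(z)\Big),\qquad\frac{\Gamma(w_i,P_u)}{w_iP_u}=\frac2{u-z}\Big(\frac1{e_i-u}\frac{P_z}{P_u}-a_i\Big),$$
$$\frac{\Gamma(P_u,P_{u'})}{P_uP_{u'}}=-\frac4{(u-z)(u'-z)}+\frac{4P_z}{(u'-u)(u-z)P_u}+\frac{4P_z}{(u-u')(u'-z)P_{u'}} .$$

Apply the product rule to $\Psi_k$. In $\mathcal T_z\Psi_k/\Psi_k$, the coefficient of $2P_z/((u_l-z)P_{u_l})$ is the left side of (6), and so vanishes. The remaining terms sum to
$$-\phi\,\omega_k+\sum_i\epsilon_ia_i^2-2\sum_{i<j}\epsilon_i\epsilon_ja_ia_j-4\sum_{i,l}\frac{\epsilon_ia_i}{u_l-z}-8\sum_{l<l'}\frac1{(u_l-z)(u_{l'}-z)} .$$
Comparing with $\omega_k^2$ and $\omega_k'$, we obtain
$$\mathcal T_z\Psi_k=t_k(z)\Psi_k,\qquad t_k=2\omega_k'-\omega_k^2-\phi\,\omega_k .$$
At $z=0$ this gives $\mathcal G\Psi_k=-E_k\Psi_k$. Dynkin's formula then gives the stated expectation.

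### C.3 Completeness

Let $k\ne k'$. The poles of $\omega_k$ determine $k$, so $\eta=\omega_k-\omega_{k'}$ is a nonzero rational function. If $t_k\equiv t_{k'}$, then
$$2\eta'/\eta=\omega_k+\omega_{k'}+\phi .$$
As $z\to\infty$, the left side tends to $0$ and the right side to $2B>0$, a contradiction.

Thus the $\Psi_k$ are joint eigenvectors of the $\mathcal T_z$ with distinct joint eigenvalues, and are linearly independent. Their degrees are $|k|=\sum_ik_i$. Counting dimensions, those with $|k|\le N$ form a basis of the polynomials of degree at most $N$. This proves (a).

### C.4 Transition probability

Let $s>0$. In $L^2(\pi)$, each operator $s^2\partial_i^2-2Bw_i\partial_i$ is symmetric and each $R_{ij}$ is antisymmetric. By (10), $\mathcal T_z$ is symmetric on polynomials for real $z$. Hence the $\Psi_k$ are orthogonal. Let $\hat\Psi_k$ be their normalized versions.

Those with $|k|=N$ are orthogonal to all polynomials of lower degree, so they form an orthonormal basis of the $N$-th Hermite space. On that space $\int|\nabla f|^2d\pi=(N/v)\int f^2d\pi$. The rotation terms contribute nonnegatively to $-\mathcal G$, so
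$$E_k\ge\frac\gamma2s^2\lambda_r\frac{|k|}v=b\lambda_r|k| .$$
Therefore $\sum_ke^{-E_kt}\hat\Psi_k(w)^2$ is bounded by a diagonal value of Mehler's kernel, which is finite. By Cauchy–Schwarz, the series
$$F(w)=\sum_ke^{-E_kt}\hat\Psi_k(w_0)\hat\Psi_k(w)$$
converges absolutely. It also converges in $L^2(\pi)$.

By (a), the signed measure $F\,d\pi$ has the same moments as $w(t)$. Moreover,
$$\int|w|^{2j}|F|\,d\pi\le\|F\|_{L^2(\pi)}\Big(\int|w|^{4j}d\pi\Big)^{1/2}\le C^{j+1}j!\,.$$
Both measures thus have entire Fourier transforms with the same Taylor series, and they coincide. This proves (7), whose symmetry gives reversibility.

### C.5 Spectral gap

The $E_k$ do not depend on $s$, so take $s=0$. Then $\Psi_k$ is homogeneous, and $|w(t)|\le|w_0|$ by (12). The quadratic form $-P_{z_r}$ is positive definite and is an eigenfunction with $E=2/z_r$. For $|k|\ge2$,
$$|\Psi_k(w_0)|e^{-E_kt}\le C(w_0)\,\mathbb E\big[-P_{z_r}(w(t))\big]\le C'(w_0)\,e^{-2t/z_r}.$$
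Choosing $w_0$ with $\Psi_k(w_0)\ne0$ gives $E_k\ge2/z_r$.

For $|k|=1$, the eigenvalues are $\lambda_i-\frac\gamma2\lambda_i^2$. The smallest has $i=r$, because $\gamma(\lambda_i+\lambda_r)<2$ for $i<r$. ∎

## D Pinning and asymptotics

### D.1 Proof of Theorem 4

By (11), the direction is a diffusion with generator
$$\frac\gamma2\sum_{i<j}\lambda_i\lambda_jR_{ij}^2+b\big((\theta^\top H\theta)\theta-H\theta\big)\cdot\nabla .$$
Let $U=B\,\theta^\top H^{-1}\theta$. Then $\lambda_i\lambda_jR_{ij}U=2B(\lambda_i-\lambda_j)\theta_i\theta_j$, so the drift equals $\frac\gamma2\sum_{i<j}\lambda_i\lambda_j(R_{ij}U)R_{ij}$. The generator is therefore
$$f\mapsto\frac\gamma2\sum_{i<j}\lambda_i\lambda_j\,e^{-U}R_{ij}\big(e^UR_{ij}f\big).$$
It is symmetric for $\nu$ and elliptic on a compact connected manifold. The ergodic theorem thus holds from every starting point.

By (12), $\frac d{dt}\log|w|=-b\,\theta^\top H\theta$. This gives (8) and the pinning criterion. Integrating (12) gives the integrated loss. ∎

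### D.2 Proof of Theorem 5

We use the Marchenko–Pastur and Bai–Yin theorems [18]. In probability,
$$p^{-1}\sum_{i\le r}\delta_{\lambda_i}\to\rho_\alpha,\qquad\lambda_r\to\alpha_-,\qquad\lambda_1\to\alpha_+ .$$
Passing to almost surely convergent subsequences, we may treat the spectrum as deterministic. It follows that $\gamma\operatorname{Tr}H\to g$ and $2B/p\to2/g-1$.

**Part (a).** Both $s^2$ and $\lambda_r|w_0|^2$ are at most twice the initial loss, which is bounded in probability. Also $v\operatorname{Tr}H=O(s^2)$. So (5) is $O(\gamma)$.

**The slowest root.** The number $1/z_r$ is the solution in $(0,\lambda_r)$ of
$$\frac1p\sum_i\frac{x\lambda_i}{\lambda_i-x}=\frac{2B}p .$$
The left side is increasing in $x$. For $x<\alpha_-$ it tends to the strictly increasing function $xS(x)$, where $S(x)=\int\frac{\sigma}{\sigma-x}\rho_\alpha(d\sigma)$.

The measure $\sigma\rho_\alpha(d\sigma)$ is the semicircle law of mean $1+\alpha$ and variance $\alpha$. Hence $x=1+\alpha-\alpha S-1/S$ and $S(\alpha_-)=1/\sqrt\alpha$.

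If $g\le g_*$, then $2/g-1\ge\alpha_-S(\alpha_-)$, so $1/z_r\to\alpha_-$. If $g>g_*$, the limit solves $xS=2/g-1$. Then $S$ is the smaller root of $\alpha S^2-(1+\alpha)S+2/g=0$, since $S\le1/\sqrt\alpha$. In both cases $1/z_r\to\lambda_*$.

**Part (b).** The gap follows from Theorem 3(c). Given $\beta$ and $\mathcal A$, the variable $ns^2$ has the law of $(|\beta_{\mathcal A^c}|^2+\mu^2)\chi^2_{n-p}$. Therefore $s^2\to(1-\alpha)(1-\alpha/\psi+\mu^2)$, which gives the limit of $pv/2$.

**Part (c).** We use the standard representation of $\nu$ as a conditioned Gaussian. Let $G_i$ be independent centered Gaussians with variances $V_i=1/(2B(z_r-e_i))$. These variances sum to one, since $\phi(z_r)=0$. Given $R=|G|^2$, the direction $G/|G|$ has density proportional to $\exp(RB\,\theta^\top H^{-1}\theta)$. When $|R-1|\le\delta$, this law is within a factor $e^{C\delta n}$ of $\nu$.

The event $|R-1|\le\delta$ has probability at least some $c_\delta>0$ independent of $n$. Indeed, at most $16/\delta^2$ of the $V_i$ exceed $\delta^2/16$, and with probability bounded below all of these indices satisfy $|G_i^2/V_i-1|\le\delta/2$. The other terms of $R$ have total variance at most $\delta^2/8$, so Chebyshev's inequality applies to them.

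Put $F_i=f(\lambda_i)-f(\lambda_r)$ and $Y=\sum_iF_iG_i^2$. We have $F_r=0$, and for $i<r$,
$$|F_i|V_i\le\operatorname{Lip}(f)\frac{\lambda_i-\lambda_r}{2B(e_r-e_i)}=\operatorname{Lip}(f)\frac{\lambda_i\lambda_r}{2B}\le\frac Cn . \tag{13}$$
Bernstein's inequality gives $\mathbb P(|Y-\mathbb EY|>\eta)\le2e^{-c_0\eta^2n}$ for small $\eta$, with a constant $c_0>0$. On the event $|R-1|\le\delta$, we have $|Y/R-Y|\le\delta\max_i|F_i|$. Taking $\delta$ small enough in terms of $\eta$, we get
$$\nu\big(|\theta^\top f(H)\theta-f(\lambda_r)-\mathbb EY|>2\eta\big)\le2c_\delta^{-1}e^{C\delta n-c_0\eta^2n}\to0 .$$

By (13), eigenvalues near $\alpha_-$ contribute to $\mathbb EY$ at most a constant times their proportion. Away from $\alpha_-$, the summands converge uniformly. Hence
$$\mathbb EY\to\frac g{2-g}\int\big(f(\sigma)-f(\alpha_-)\big)\frac{\lambda_*\sigma}{\sigma-\lambda_*}\rho_\alpha(d\sigma).$$
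Since $1-\frac g{2-g}\lambda_*S(\lambda_*)=Q$, this is the stated limit.

Finally, take $f(\sigma)=\sigma-\lambda_*$. The term $Qf(\alpha_-)$ vanishes in both phases, so $\theta^\top H\theta\to2\lambda_*/(2-g)$. By boundedness, its mean under $\nu$ has the same limit. Multiplying by $-b\to-(2-g)/2$ shows that (8) tends to $-\lambda_*$. ∎
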